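# Merging or Splitting Blocks: Sharp Bounds for Underfitted Gromov–Wasserstein and Likelihood Inference in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stochastic block model with $K^*$ blocks is fitted with $K<K^*$ clusters, the result is usually described as a merge of true blocks. We ask whether semi-relaxed Gromov–Wasserstein (srGW) and maximum likelihood estimators really merge, and how much is lost by requiring it. We first show that the optimal fit can split $K^*-K$ blocks in any prescribed proportions, with or without a sparsity penalty. We then determine the worst ratio between the loss of the best merge and the optimal loss. It is exactly $2K/(K+1)$ for the Bernoulli and Poisson models and exactly $K$ for the exponential model. For the square loss it is at most $4/3$, with no definiteness assumption. Finally, we show that splitting changes the leading term of the underfitted log-likelihood ratio and adds a shift of order $N^{3/2}$.

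## 1 Introduction

Queric, Vincent-Cuaz, Bouveyron and Corneli [1] recently showed that the likelihood of a stochastic block model (SBM) is uniformly close to an srGW objective [2]. They prove consistency when the number of blocks $K^*$ is known, and otherwise remove clusters with a penalty. When the penalty is strong, or too few clusters are allowed, the estimator returns $K<K^*$ clusters. We study what these clusters are.

**Underfitting in SBMs.** The expected answer is that they are unions of true blocks. The analysis of the likelihood ratio by Wang and Bickel [3] takes the optimum with $K^*-1$ clusters to be a merge of two blocks, and [4] uses the same construction. For a spectral method, a non-splitting property is proved in [5].

**Hard and soft transport plans.** In transport terms, the question is whether an srGW barycenter has a deterministic plan. For the square loss this holds under definiteness conditions [6, 7], which SBMs need not satisfy. Without such conditions, Dufour, Naepels and Santoro [8] bound the additive cost of rounding a stationary plan, for the square loss and uniform weights. Geiger and Amjad [9] observed that soft assignments can beat hard ones when both arguments of a mutual information are clustered by the same map. Related quantization problems are studied in [10, 11]. To our knowledge, neither the possible splits nor the worst ratio between the hard and soft optima has been determined.

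**Contributions.** Theorem 1 shows that arbitrary splits occur, and that splitting persists on open sets of models. The merging description in [3] therefore does not hold in general. Theorem 2, our main result, gives the exact price of merging for every $K$ and for three of the four losses listed in [1], with bounds for the fourth. Theorem 3 gives the consequences for an observed graph.

Sections 2 and 3 set up the population and sample problems. Section 4 states the results, and Section 5 works out an example. The longer proofs are in the Appendix.

**Notation.** Indices $a,b$ refer to true *blocks*, $k,l$ to fitted *clusters*, and $i,j$ to nodes. The Frobenius norm is $\|\cdot\|$. Uniqueness is always meant up to relabeling the clusters.

## 2 Gromov–Wasserstein

**Inner losses.** Let $U$ be smooth on an open interval $I$, with $U''>0$, and let $D(x,y)=U(x)-U(y)-U'(y)(x-y)$. In the mean parametrization, the four models of [1] are:

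| Model | $U(x)$ | $I$ |
|---|---|---|
| Gaussian (square loss) | $x^2$ | $\mathbb R$ |
| Bernoulli | $x\log x+(1-x)\log(1-x)$ | $(0,1)$ |
| Poisson | $x\log x-x$ | $(0,\infty)$ |
| Exponential | $-\log x$ | $(0,\infty)$ |

In the first three cases $D$ is jointly convex. For a finitely valued random variable $X$ in $I$, expanding the definition gives
$$\mathbb E\,D(X,y)=\mathbb E\,D(X,\mathbb EX)+D(\mathbb EX,y).\tag{1}$$

**Barycenters of a block model.** A *model* is a symmetric matrix $\Theta^*\in I^{K^*\times K^*}$ with distinct rows, together with positive proportions $\alpha$. A *plan* is a row-stochastic $K^*\times K$ matrix $S$, where $S_{ak}$ is the fraction of block $a$ sent to cluster $k$. Its transport matrix is $T=\operatorname{diag}(\alpha)S$ and its cluster masses are $r=S^\top\alpha$. For symmetric $\Theta\in I^{K\times K}$, the srGW loss is
$$\mathcal L(S,\Theta)=\sum_{a,b,k,l}\alpha_a\alpha_bS_{ak}S_{bl}\,D(\Theta^*_{ab},\Theta_{kl}).$$
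By (1), it is minimized in $\Theta$ at $\Theta_{kl}(S)=(T^\top\Theta^*T)_{kl}/(r_kr_l)$, with value
$$F(S)=\sum_{a,b}\alpha_a\alpha_bU(\Theta^*_{ab})-\sum_{k,l}r_kr_l\,U(\Theta_{kl}(S)).\tag{2}$$
Empty clusters are omitted from such sums. The sparsity penalty of [1, 2] is $\Omega(S)=\sum_k\sqrt{r_k}$.

**The price of merging.** A *merge* is a plan with entries in $\{0,1\}$. Let $f(K)$ be the minimum of $F$ over all plans, and $f_{\rm merge}(K)$ its minimum over merges.

If $F(S)=0$, two blocks that share a cluster have equal rows. Hence $f(K)>0$ for $K<K^*$. We define
$$\rho_U(K)=\sup\frac{f_{\rm merge}(K)}{f(K)},$$
where the supremum runs over all models with $K^*>K$.

## 3 Stochastic Block Models

For the statistical results we use the Bernoulli model with fixed parameters. The labels $Z_1,\dots,Z_N$ are i.i.d. with law $\alpha$. Given $Z$, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Theta^*_{Z_iZ_j}$. Fitted matrices have entries in an interval $[\zeta,1-\zeta]$, $\zeta>0$, which contains the entries of $\Theta^*$.

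The srGW estimator minimizes, over $\Theta$ and row-stochastic $\tau\in\mathbb R^{N\times K}$,
$$\mathcal E(\tau,\Theta)=\sum_{i<j}\sum_{k,l}\tau_{ik}\tau_{jl}\log\frac{p(A_{ij}\mid\Theta^*_{Z_iZ_j})}{p(A_{ij}\mid\Theta_{kl})}.$$
The numerator only adds a constant. Let $S(\tau)$ be the plan whose row $a$ is the average of $\tau_i$ over block $a$. Since $\mathcal E$ is affine in each row of $\tau$, some minimizer assigns each *node* to a single cluster. It need not assign each *block* to a single cluster.

**Likelihood and variational inference.** Let $\ell_K$ be the maximal log-likelihood with $K$ clusters, and put $\Lambda_N=\ell_{K^*}-\ell_K$. As in [1, Lemma 2], for every $\Theta$,
$$0\le\max_z\log p(A\mid z,\Theta)-\max_{\pi}\log p(A\mid\Theta,\pi)\le N\log K.\tag{3}$$
Here $z$ runs over labelings and $\pi$ over cluster proportions. The first inequality bounds an average by a maximum, and the second follows by taking $\pi$ uniform.

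Call $(\hat\tau,\hat\Theta)$ a *fit* if it minimizes $\mathcal E$ to within $N\log K$. The srGW estimator is a fit. So is the variational estimator, whose entropy term lies in $[0,N\log K]$. By (3), so is the maximum likelihood estimator together with its best labeling.

## 4 Gromov–Wasserstein based inference with too few clusters

### 4.1 Optimal plans

**Theorem 1.** *Fix $U$, integers $2\le K<K^*$, and any row-stochastic matrix $R$ of size $(K^*-K)\times K$.*

*(a) There is a model with $K^*$ blocks whose unique optimal plan is $\binom{I_K}{R}$.*

*(b) For every $K_{\max}\ge K$, there are a model with $K^*$ blocks and $\lambda>0$ such that this plan, padded with zero columns, is the unique minimizer of $F+\lambda\Omega$ over plans with $K_{\max}$ columns.*

*If all entries of $R$ are positive, then for all nearby parameters the minimizer is unique and has the same form, with a positive matrix in place of $R$.*

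*Proof.* See Appendix A.1.

**Remark 1.** For $K=2$, part (a) lists every possible unique optimal plan. Indeed, any plan factors as $S=S'M$, where $M$ is stochastic and $S'$ is a plan containing the rows $(1,0)$ and $(0,1)$. To see this, take the two extreme rows of $S$ as the rows of $M$. Jensen's inequality in (2) then gives $F(S')\le F(S)$.

### 4.2 The price of merging

Say that $S$ is *stationary* for $\Theta$ if, for each $a$, the quantity
$$\Gamma_{ak}=\sum_{b,l}\alpha_bS_{bl}D(\Theta^*_{ab},\Theta_{kl})$$
is constant on $\{k:S_{ak}>0\}$. Since $\partial\mathcal L/\partial S_{ak}=2\alpha_a\Gamma_{ak}$, this holds at every local minimum and at every Frank–Wolfe stationary point.

**Lemma 1.** *Let $K\ge2$ and let $S$ be stationary for $\Theta$. Let $z$ be a merge that sends each block $a$ to a cluster $z_a$ maximizing $S_{ak}$. Then $F(z)\le K\,\mathcal L(S,\Theta)$. If $D$ is jointly convex, then*
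$$F(z)\le\frac{2K}{K+1}\,\mathcal L(S,\Theta).$$

*Proof.* Consider the bilinear form
$$\mathcal B(S,S')=\sum_{a,b,k,l}\alpha_a\alpha_bS_{ak}S'_{bl}D(\Theta^*_{ab},\Theta_{kl}).$$
Stationarity gives $\mathcal B(z,S)=\sum_a\alpha_a\Gamma_{az_a}=\mathcal L(S,\Theta)$. Since $S_{az_a}\ge1/K$, we can write $KS=z+(K-1)S'$ for a plan $S'$. Therefore
$$K\mathcal L(S,\Theta)=\mathcal B(z,z)+(K-1)\mathcal B(z,S').$$

Let $M_{kb}$ be the $\alpha$-weighted mean of $\Theta^*_{ab}$ over $\{a:z_a=k\}$, and put
$$\kappa=\sum_{a,b}\alpha_a\alpha_bD(\Theta^*_{ab},M_{z_ab})\ge0.$$
This is the cost of merging the rows only. Applying (1) for each fixed $(k,b,l)$ gives $\mathcal B(z,S')\ge\kappa$. Also $\mathcal B(z,z)\ge F(z)$. Hence
$$K\mathcal L(S,\Theta)\ge F(z)+(K-1)\kappa,\tag{4}$$
which proves the first claim.

With $r=z^\top\alpha$, identity (1) also gives
$$F(z)=\kappa+\sum_{k,b}r_k\alpha_b\,D\big(M_{kb},\Theta_{kz_b}(z)\big).$$
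The pair $(M_{kb},\Theta_{kz_b}(z))$ is the weighted mean of the pairs $(\Theta^*_{ba},M_{z_ba})$ over $\{a:z_a=k\}$. If $D$ is jointly convex, the last sum is thus at most $\kappa$. Substituting $\kappa\ge F(z)/2$ in (4) proves the second claim. ∎

**Remark 2.** The same rounding and first-order condition are used in [8]. For the square loss, the inequality $F(z)\le2\kappa$ is the classical argument for clustering rows and columns separately [12, 13]. The new step is (4), and the next theorem shows that the resulting constants are optimal.

**Theorem 2.** *Let $K\ge2$.*

*(a) For the Bernoulli and Poisson losses, $\rho_U(K)=\dfrac{2K}{K+1}$.*

*(b) If $I=(0,\infty)$ and $U'$ is bounded above, as for the exponential loss, then $\rho_U(K)=K$.*

*(c) For the square loss, $\dfrac{144}{125}\le\rho_U(K)\le\dfrac43$.*

*In (a) and (b), the supremum is already approached with $K^*=K+1$.*

*Proof.* The upper bounds in (a) and (b) follow from Lemma 1 at an optimal pair. See Appendices A.2 and A.3 for the rest.

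**Remark 3.** The upper bounds do not use that the rows are distinct, so they apply to any undirected weighted graph. By (c), the best coarsening of such a graph to $K$ nodes is at most $2/\sqrt3$ times farther from it, in quadratic GW distance, than the best graph on $K$ nodes.

### 4.3 Estimators and selection of $K$

**Theorem 3.** *Consider the Bernoulli model of Section 3, with $2\le K<K^*$.*

*(a) In probability, $\Lambda_N/N^2\to f(K)/2$, and for any fit the distance from $S(\hat\tau)$ to the set of optimal plans tends to zero. The penalized estimator, which minimizes $2\mathcal E/N^2+\lambda\sum_k(N^{-1}\sum_i\tau_{ik})^{1/2}$ for fixed $\lambda$ and $K_{\max}$, likewise approaches the minimizers of $F+\lambda\Omega$.*

*(b) Suppose that the optimal plan $S^\circ$ is unique. Put $\Theta^\circ=\Theta(S^\circ)$ and*
$$g_a=\sum_{b,k,l}\alpha_bS^\circ_{ak}S^\circ_{bl}D(\Theta^*_{ab},\Theta^\circ_{kl}).$$
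*There is a bounded deterministic sequence $c_N$ such that*
$$\frac{\Lambda_N-N^2f(K)/2}{N^{3/2}}+c_N\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{Var}(g_{Z_1})\big).$$
*If $S^\circ$ is a merge, then $c_N=0$. Otherwise $\liminf c_N>0$.*

*Proof.* See Appendix A.4.

Underfitting still costs order $N^2$, so any penalty of smaller order rules it out. However, computing this cost from merges can overstate it by a factor arbitrarily close to $2K/(K+1)$, and by no more.

The shift $c_N$ arises because the population problem fixes only how many nodes of a split block go to each cluster. The estimator then chooses these nodes to fit the noise.

## 5 A numerical example

Splitting needs neither small blocks nor extreme probabilities. Take $K=2$, equal proportions and
$$\Theta^*=\begin{pmatrix}0.9&0.1&0.7\\0.1&0.9&0.7\\0.7&0.7&0.3\end{pmatrix}.$$
Blocks 1 and 2 are communities. Block 3 connects to both and has fewer internal edges. Formula (2) gives:

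| Plan | $(\Theta_{11},\Theta_{12},\Theta_{22})$ | $F$, Bernoulli | $F$, square |
|---|---|---|---|
| Merge 1 and 2 | $(0.5,\ 0.7,\ 0.3)$ | 0.1636 | 0.0711 |
| Merge 3 with 1 or with 2 | $(0.65,\ 0.4,\ 0.9)$ | 0.1391 | 0.0611 |
| Give half of 3 to each community | $(67,\ 35,\ 67)/90$ | **0.1345** | **0.0573** |

No merge is optimal. By Theorem 3(a), with probability tending to one, the srGW, variational and maximum likelihood fits each send a positive fraction of some block to both clusters.

## 6 Conclusion and perspectives

An underfitted block model need not be a coarsening of the true one. For the Bernoulli, Poisson and exponential losses we found the exact worst-case cost of requiring a coarsening, and rounding to the largest entry achieves this guarantee.

We have not determined the exact constant for the square loss. The extremal Bernoulli models have entries tending to zero, so the constant may be smaller when the entries are bounded away from 0 and 1. Finally, $c_N$ is the normalized ground-state energy of a spin glass, and we have not proved that it converges.

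## A Proofs

In the constructions we use unnormalized masses $\alpha$. Normalizing them multiplies $F$ and $\Omega$ by constants, which only rescales $\lambda$.

### A.1 Proof of Theorem 1

Put $m=K^*-K$. Fix $x_0\in I$ and define
$$U_\eta(x)=\frac{2D(x_0+\eta x,x_0)}{\eta^2U''(x_0)}.$$
The divergence of $U_\eta$ is a constant multiple of $D(x_0+\eta x,x_0+\eta y)$, so it suffices to construct a model for $U_\eta$.

As $\eta\to0$, $U_\eta\to x^2$ in $C^2$ on compact sets. With $\varphi(r)=r^2U_\eta(r^{-2})$, this gives $\varphi''(1)\to6$ and $U_\eta'(1)\to2$. Fix a small $\eta$ and write $U$ for $U_\eta$. Its domain then contains $[-2m,1]$, and
$$U(0)=U'(0)=0,\qquad 0<\varphi''(1)<4U'(1).\tag{5}$$

Take $K$ large blocks of mass 1 and $m$ small blocks of mass $\gamma$, with
$$\Theta^*=\begin{pmatrix}I_K&\gamma B^\top\\ \gamma B&-2m\,I_m\end{pmatrix}.$$
The matrix $B$ will be chosen in a fixed bounded set, so the rows are distinct for small $\gamma$. Write plans as $\binom Vs$, where $V$ is $K\times K$.

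**Step 1: the large blocks stay whole.** At $\gamma=0$, $F$ depends only on $V$ and vanishes exactly at permutation matrices. By continuity and compactness, for small $\gamma$ every optimal $V$ is close to $I_K$ after relabeling.

Near $V=I_K$ the function $F$ is smooth. Consider moving mass of the large block $a$ from cluster $a$ to a cluster $k\ne a$. At $V=I_K$ and $\gamma=0$, the derivative of $F$ in this direction is
$$2\sum_{b\le K}D(\delta_{ab},\delta_{kb})>0.$$
It remains positive nearby, uniformly in $s$ and $B$. An optimal plan therefore has $V_{ak}=0$ for $k\ne a$, that is, $V=I_K$.

**Step 2: the small blocks.** Let $V=I_K$ and $\sigma_k=\sum_cs_{ck}$. Then $r_k=1+\gamma\sigma_k$ and
$$(T^\top\Theta^*T)_{kl}=\delta_{kl}+\gamma^2\sum_c\big(s_{ck}B_{cl}+B_{ck}s_{cl}-2m\,s_{ck}s_{cl}\big).$$
By (5), the terms with $k\ne l$ in the second sum of (2) are $O(\gamma^4)$. Taylor's formula for the diagonal terms gives
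$$\sum_{k,l}r_kr_lU(\Theta_{kl}(S))=K\varphi(1)+\gamma\varphi'(1)\sum_k\sigma_k+\gamma^2Q_\gamma(s,B).$$
Here $Q$ is smooth in $(\gamma,s,B)$, including at $\gamma=0$, and
$$Q_0(s,B)=\tfrac12\varphi''(1)\sum_k\sigma_k^2+2U'(1)\big(\langle B,s\rangle-m\|s\|^2\big).$$

On plans $\sum_k\sigma_k=m$, so minimizing $F$ amounts to maximizing $Q_\gamma$. Since $\sum_k\sigma_k^2\le m\|s\|^2$, (5) shows that the Hessian of $Q_0$ in $s$ is negative definite. The same holds for $Q_\gamma$ on the set of plans when $\gamma$ is small.

The equation $\nabla_sQ_0(R,B)=0$ is affine in $B$, with linear part $2U'(1)\,\mathrm{Id}$. The implicit function theorem gives a bounded solution $B(\gamma)$ of $\nabla_sQ_\gamma(R,B)=0$. With this choice $R$ is the unique maximizer, which proves (a).

**Step 3: the penalty.** Let $\gamma=0$ and allow $K_{\max}$ columns. For each $k$, choose $a(k)$ maximizing $V_{ak}$. Put
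$$e=\sum_k\sum_{a\ne a(k)}V_{ak},\qquad c_0=\min_y\,[D(1,y)+D(0,y)]>0.$$
For $a\ne a(k)$, the terms of $\mathcal L$ indexed by $(a,a,k,l)$ and $(a(k),a,k,l)$, summed over $l$, contribute at least $c_0V_{ak}$. These sets of terms are disjoint, so $F\ge c_0e$. Moreover,
$$\Omega\ge\sum_k\sqrt{V_{a(k)k}}\ge\sum_kV_{a(k)k}=K-e.$$
For $0<\lambda<c_0$ it follows that $F+\lambda\Omega\ge\lambda K$, with equality only at the padded identity, up to relabeling.

Fix such a $\lambda$, small enough that $\varphi''(1)+\lambda/4<4U'(1)$. As $\gamma\to0$, every minimizer has $V$ tending to the padded identity, so its extra clusters have masses tending to zero. Emptying an extra cluster of mass $r$ into cluster 1 saves $\lambda\sqrt r$ and costs $O(r)$. The extra clusters are therefore empty for small $\gamma$.

Step 1 now applies, because the penalty has zero derivative in the relevant directions at $V=I_K$, $\gamma=0$. Step 2 applies with $\varphi(r)-\lambda\sqrt r$ in place of $\varphi(r)$. This proves (b).

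Finally, fix the constructed parameters and perturb them slightly. Minimizers stay close to the original one by compactness. The emptying argument, the positive derivatives of Step 1 and the strict concavity of Step 2 all persist. This proves the last assertion. ∎

### A.2 Lower bounds in Theorem 2(a) and (b)

Take blocks $1,\dots,K$ of mass 1 and a block $0$ of mass $\gamma$. For distinct $a,b\ge1$, set
$$\Theta^*_{aa}=\Theta^*_{0a}=p,\qquad\Theta^*_{ab}=q,\qquad\Theta^*_{00}=h,\qquad p<q<h.$$

Keep the large blocks apart, spread block $0$ uniformly, and let $\Theta$ be the matrix of the large blocks. This gives
$$f(K)\le2\gamma(K-1)D(p,q)+\gamma^2\Big[\frac1KD(h,p)+\frac{K-1}KD(h,q)\Big].\tag{6}$$

Refining a merge cannot increase $F$, so some best merge joins exactly two blocks. These are either two large blocks, or a large block and block $0$. Keeping only terms inside the merged cluster gives
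$$f_{\rm merge}(K)\ge\min\big\{c(p,q),\ \gamma^2D(h,y)+(1+2\gamma)D(p,y)\big\},\tag{7}$$
where
$$c(p,q)=2\min_x\,[D(p,x)+D(q,x)]>0,\qquad y=\frac{(1+2\gamma)p+\gamma^2h}{(1+\gamma)^2}.$$

**Poisson loss.** Here $D(x,y)=x\log(x/y)-x+y$. Take $(p,q,h)=(\gamma,1,1/\gamma)$, put $L=\log(1/\gamma)$, and let $\gamma\to0$. Then $c(p,q)\to2\log2$ and $y=2\gamma/(1+\gamma)$. Inequalities (6) and (7) become
$$f(K)\le\gamma\Big(\frac{K+1}KL+O(1)\Big),\qquad f_{\rm merge}(K)\ge\gamma\big(2L-O(1)\big).$$
Hence $\rho_U(K)\ge2K/(K+1)$.

**Bernoulli loss.** As $t\to0$, $t^{-1}D_{\rm Ber}(tx,ty)\to D_{\rm Poi}(x,y)$. Multiply the preceding matrix by $t$ and let $t\to0$ with $\gamma$ fixed. For the split plan and for each of the finitely many merges, $F/t$ tends to its Poisson value. The same lower bound follows.

**Bounded derivative.** Subtracting a linear function from $U$ does not change $D$, so assume $U'(\infty)=0$. Then $U'<0$ and $U(x)/x\to0$ as $x\to\infty$.

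Fix $p<q$ and $\omega>0$, take $h=\omega/\gamma^2$, and let $\gamma\to0$. We have $\gamma^2D(h,x)\to\omega|U'(x)|$ locally uniformly in $x$, and $y\to p+\omega$. The second term in (7) therefore tends to $U(p)-U(p+\omega)$. Consequently,
$$\rho_U(K)\ge\frac{\min\{c(p,q),\,U(p)-U(p+\omega)\}}{\omega\big(|U'(p)|/K+|U'(q)|\big)}.$$
Letting $\omega\to0$ and then $q\to\infty$ gives $\rho_U(K)\ge K$. ∎

### A.3 The square loss (Theorem 2(c))

Put $X=\operatorname{diag}(\alpha)^{1/2}\Theta^*\operatorname{diag}(\alpha)^{1/2}$. For a plan $S$, let $v_k=(\sqrt{\alpha_a}S_{ak})_a$ and $P_S=\sum_kv_kv_k^\top/r_k$. Formula (2) reads
$$F(S)=\|X\|^2-\operatorname{tr}(P_SXP_SX).$$

**Upper bound.** For a merge $z$, the matrix $P=P_z$ is an orthogonal projection. Along its range and kernel, $PX+XP$ has blocks $2X_{11}$, $X_{12}$, $X_{21}$ and $0$. Thus
$$\|PX+XP\|^2\le\|X\|^2+3\|PXP\|^2=4\|X\|^2-3F(z).\tag{8}$$

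Draw the labels $z_a$ independently from the rows of an optimal plan $S$, and put $\bar P=\mathbb EP_z$. Both $v_k$ and $r_k$ are linear in the plan, and $(x,r)\mapsto x^2/r$ is convex. Jensen's inequality therefore gives $\bar P\succeq P_S\succeq0$. Using Jensen's inequality again, and then $\|Y+Y'\|^2\ge4\langle Y,Y'\rangle$, we get
$$\mathbb E\|P_zX+XP_z\|^2\ge\|\bar PX+X\bar P\|^2\ge4\operatorname{tr}(\bar PX\bar PX)\ge4\operatorname{tr}(P_SXP_SX).$$
Together with (8), this yields $3\,\mathbb EF(z)\le4F(S)$.

**Lower bound.** Let $K=2$ and $\alpha=(5,5,2)/12$. Complete $o=\sqrt\alpha$ and $u=(1,-1,0)/\sqrt2$ to an orthonormal basis $(o,u,v)$, and take $X=uu^\top-\frac34vv^\top$.

A merge into two nonempty clusters has $P=oo^\top+ww^\top$, where $w\perp o$ is a unit vector with $\langle w,u\rangle^2\in\{0,6/7\}$. In both cases $|w^\top Xw|=3/4$, so $f_{\rm merge}(2)=25/16-9/16=1$.

Sharing block 3 equally between blocks 1 and 2 gives $P_S=oo^\top+\frac56uu^\top$. Its loss is $25/16-25/36=125/144$.

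To pass from $K$ to $K+1$, add a block whose entries all equal a large constant. The best merge isolates it, and isolating it adds no cost to either plan. ∎

### A.4 Proof of Theorem 3

Let $\hat\alpha$ be the empirical block proportions, and let $\mathcal L_{\hat\alpha}$ be $\mathcal L$ with these weights. Put $\Xi=A-\mathbb E[A\mid Z]$ and
$$H(\tau,\Theta)=\sum_{i<j}\Xi_{ij}\sum_{k,l}\tau_{ik}\tau_{jl}\operatorname{logit}\Theta_{kl}.$$
Uniformly in $(\tau,\Theta)$,
$$\mathcal E(\tau,\Theta)=\tfrac{N^2}2\mathcal L_{\hat\alpha}(S(\tau),\Theta)-H(\tau,\Theta)+O_P(N).\tag{9}$$
The remainder consists of the missing terms $i=j$ and of $\sum_{i<j}\Xi_{ij}\operatorname{logit}\Theta^*_{Z_iZ_j}$.

A symmetric $N\times N$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has expected operator norm at most $C\sqrt N$ [14, Section 4.4]. This applies to $\Xi$ given $Z$. We also have $|H|\le CN\|\Xi\|_{\rm op}$ and
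$$|H(\tau,\Theta)-H(\tau',\Theta')|\le C\|\Xi\|_{\rm op}\big(\sqrt N\,\|\tau-\tau'\|+N\|\Theta-\Theta'\|\big).\tag{10}$$

**Step 1: first order.** For each labeling with $K^*$ clusters, the unconstrained maximizer in $\Theta$ can be taken in a deterministic set of size polynomial in $N$. Each corresponding likelihood ratio against $p(A\mid Z,\Theta^*)$ has conditional mean at most one. Markov's inequality, a union bound and (3) give $\ell_{K^*}=\log p(A\mid Z,\Theta^*)+O_P(N)$. Applying (3) to $\ell_K$, we obtain
$$\Lambda_N=\min\mathcal E+O_P(N).$$

By (9), $2\mathcal E(\tau,\Theta)/N^2-\mathcal L(S(\tau),\Theta)\to0$ uniformly in probability. The empirical penalty likewise approaches $\Omega(S(\tau))$. Every plan has the form $S(\tau)$ once all blocks are nonempty. Part (a) follows by compactness.

**Step 2: second order.** Assume that $S^\circ$ is unique. It has no empty cluster, and $\Theta^\circ$ has distinct rows, since either failure would give a continuum of optimal plans. By Step 1, a minimizer $(\hat\tau,\hat\Theta)$ of $\mathcal E$ satisfies $(S(\hat\tau),\hat\Theta)\to(S^\circ,\Theta^\circ)$ in probability, after relabeling. Define
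$$M_N=\max\{H(\tau,\Theta^\circ):S(\tau)=S^\circ\}.$$

Any $\tau$ can be changed into some $\tau'$ with
$$S(\tau')=S^\circ,\qquad\|\tau-\tau'\|^2\le\sum_i\|\tau_i-\tau_i'\|_1\le CN\|S(\tau)-S^\circ\|.\tag{11}$$
To do so, multiply the rows in block $a$ by the Markov kernel of a maximal coupling of $S(\tau)_a$ and $S^\circ_a$. Then (10) gives $H(\hat\tau,\hat\Theta)\le M_N+o_P(N^{3/2})$.

The gradient of $\mathcal L$ in the weights at $(S^\circ,\Theta^\circ)$ is $2g$, and $\hat\alpha-\alpha=O_P(N^{-1/2})$. Since $\mathcal L\ge f(K)$,
$$\mathcal L_{\hat\alpha}(S(\hat\tau),\hat\Theta)\ge f(K)+2\langle g,\hat\alpha-\alpha\rangle+o_P(N^{-1/2}).$$
These estimates bound $\min\mathcal E$ from below through (9). Evaluating (9) at a maximizer in $M_N$ gives the matching upper bound. Hence
$$\Lambda_N=\tfrac{N^2}2f(K)+N^2\langle g,\hat\alpha-\alpha\rangle-M_N+o_P(N^{3/2}).\tag{12}$$

**Step 3: concentration of $M_N$.** Given $Z$, changing one edge changes $M_N$ by $O(1)$. By the Efron–Stein inequality, its conditional variance is $O(N^2)$. Its conditional mean is a function $\mu(n)=O(N^{3/2})$ of the vector $n$ of block sizes.

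Suppose that $n'\le n$ coordinatewise and that both lie within $O(N^{2/3})$ of $N\alpha$. Realize the smaller graph inside the larger one, treating missing rows of $\tau$ as zero. A feasible $\tau$ for the smaller graph extends to the larger one by adding rows $S^\circ_a$. A feasible $\tau$ for the larger graph can be restricted and then corrected by (11). Each operation changes $\tau$ by $O(N^{1/3})$ in norm, so (10) gives $|\mu(n)-\mu(n')|=O(N^{4/3})$.

Set $c_N=N^{-3/2}\mu(\lfloor N\alpha\rfloor)$. Comparing $N\hat\alpha$ and $\lfloor N\alpha\rfloor$ with their coordinatewise minimum shows that $N^{-3/2}M_N-c_N\to0$ in probability. The limit law follows from (12) and the central limit theorem for $\hat\alpha$.

**Step 4: the size of $c_N$.** If $S^\circ$ is a merge, only one $\tau$ is feasible. Since $H$ is centered, $c_N=0$.

Otherwise, let block $a$ send positive mass to two clusters $k\ne l$. Fix a deterministic feasible $\tau$ whose rows are basis vectors, except for at most $K$ rows per block. In block $a$, choose $\lfloor\delta N\rfloor$ disjoint pairs $(i,i')$ with labels $(k,l)$. Take $\delta>0$ small enough that every label occupies a positive fraction of the set $O$ of remaining nodes.

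Exchanging the labels of a pair preserves feasibility. It changes the contribution to $H$ of the edges between that pair and $O$ by
$$Y_{ii'}=\sum_{j\in O}(\Xi_{ij}-\Xi_{i'j})\sum_t\tau_{jt}\big(\operatorname{logit}\Theta^\circ_{lt}-\operatorname{logit}\Theta^\circ_{kt}\big).$$
This is a sum of independent, bounded, centered variables. Its variance is at least $cN$, because rows $k$ and $l$ of $\Theta^\circ$ differ. The central limit theorem gives $\mathbb E\max(Y_{ii'},0)\ge c'\sqrt N$ for large $N$.

Exchange exactly those pairs with $Y_{ii'}>0$. The edges among paired nodes are independent of these decisions, so their contribution to $H$ still has mean zero. Therefore
$$\mu(\lfloor N\alpha\rfloor)\ge\lfloor\delta N\rfloor\,c'\sqrt N,$$
and $\liminf c_N>0$. ∎
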